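\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{SURE in Sparse Normal Mean Models:\\ Exact Uniform Rates and Unconstrained Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract} This paper determines how closely Stein's unbiased risk estimate (SURE) follows the risk of spike-and-slab posterior means for $p$ normal means. Zhang and Bhattacharya (2017) bounded the error per coordinate by $(\log p)^{3/2}/\sqrt p$, uniformly over the weight and location of one smooth slab. We show, under weaker assumptions, that the exact order is $\log p/\sqrt p$. This order persists over infinite dimensional classes of slabs, and it becomes $(\log p+\sqrt d)/\sqrt p$ for mixtures of $d$ double exponential slabs. The upper bounds follow from a local inequality in which the error decreases with the risk. For the usual heavy tailed slabs, it implies that SURE, minimized with no constraint on the weight or location, has root total risk within $O(\sqrt{\log p})$ of the oracle at every mean vector. The tuned rule attains the exact minimax constant over sparse $\ell_q$ balls without a hybrid scheme. We also find the exact uniform rate when the atom at zero is replaced by an arbitrary distribution on an interval.

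\smallskip
\noindent\textbf{Keywords:} Adaptive minimaxity, Empirical Bayes, Mixture prior, Oracle inequality, Sparse normal mean, SURE, Uniform consistency

\section{Introduction}
Many problems in denoising and large scale inference reduce to estimating a vector $\mu=(\mu_1,\dots,\mu_p)$ from the observations
$$X_i=\mu_i+\epsilon_i,\qquad \epsilon_i\sim^{i.i.d}N(0,1),\qquad 1\le i\le p.$$
When most entries are small, a standard estimator is the posterior mean under a prior $(1-w)\delta_0+w\gamma$ with a heavy tailed slab $\gamma$. Johnstone and Silverman (2004, JS hereafter) chose $w$ by marginal maximum likelihood. Zhang and Bhattacharya (2017, ZB hereafter) took $\gamma=\gamma_0(\cdot-c)$ and chose $(w,c)$ to minimize the unbiased estimate $\hat R$ of the total risk $R$ due to Stein (1981). Their main theorem states that, uniformly in $\mu\in\R^p$,
\begin{equation}\label{zb}
\sup_{(w,c)\in\Theta}\frac{|\hat R-R|}{p}=O_p\Big(\frac{(\log p)^{3/2}}{\sqrt p}\Big),\qquad
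\Theta=\Big\{\frac{1}{a_1p^{a_2}}\le w\le1,\ |c|\le a_3\log p\Big\}.
\end{equation}
Here $a_1,a_2,a_3>0$. The density $\gamma_0$ is either double exponential, or unimodal with $\log\gamma_0$ having two bounded derivatives, the second one Lipschitz. For sparse $\mu$ the bound (\ref{zb}) can be far larger than $R/p$ itself. ZB therefore suggested switching to marginal likelihood in that regime, in the spirit of the hybrid rule of Donoho and Johnstone (1995).

Uniform consistency also underlies the analyses of SURE by Xie et al.\ (2012) and Abadie and Kasy (2019). Oracle inequalities were obtained by Bellec and Zhang (2021) for finitely many Lipschitz estimators, and by Barnhard (2026) for smooth families with a compact, finite dimensional parameter. The closest later work on posterior means is Ghosh et al.\ (2025). Besides uniform convergence bounds in terms of Rademacher complexity, they showed that SURE over all priors on $[-M,M]$ has regret $O\{(1+M)^6(\log p)^4/p\}$ when the means are drawn from such a prior. In that well specified setting their regret bound is stronger than what follows from our results. It does not apply to arbitrary fixed means or to a spike-and-slab family that misses the truth. To our knowledge, neither the correct order in (\ref{zb}) nor the risk of the tuned posterior mean for very sparse signals has been determined.

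Our main result is a local version of (\ref{zb}). Apart from a term that does not depend on the prior, the error of SURE at a rule with risk $R$ is at most of order $\sqrt{R\log p}+\log p$. In the worst case this gives $\log p/\sqrt p$ in (\ref{zb}), and we prove a matching lower bound. We only assume that $\log\gamma$ is Lipschitz, and we allow the shape of the slab to be tuned as well.

We then bound the risk of the tuned estimator itself. For this purpose the constraints in $\Theta$ can be dropped, and no hybrid is needed: the estimator is asymptotically minimax, including the constant, as soon as the number of signals tends to infinity and is $o(p)$.

Subtracting a multiple of the risk before taking a supremum is a known device; see Kneip (1994) for ordered linear smoothers and Liang et al.\ (2015) for least squares. It gives sharp results here because of an identity, (\ref{h1}) below. The identity shows that the part of SURE which is of size $\log p$ is an average of indicators of intervals, so that no union bound over the hyperparameters is required.

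Section \ref{sec2} presents the results for spike-and-slab priors. Section \ref{sec3} replaces the spike by an arbitrary distribution. All proofs are in the appendix.

\section{Sparse normal mean models}\label{sec2}
\subsection{Two component mixture priors and SURE}
Fix $\Lambda>0$ and assume $p\ge3$. By a \emph{slab} we mean a positive density $\gamma$ with
\begin{equation}\label{lip}
|\log\gamma(u)-\log\gamma(u')|\le\Lambda|u-u'|,\qquad u,u'\in\R.
\end{equation}
This is the tail condition of JS and the first derivative condition of ZB. As in their theorems, it excludes normal slabs. Unless stated otherwise, $C$ and the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\Lambda$.

Let $\Gamma$ be a nonempty set of slabs, and let $\theta=(w,\gamma)\in[0,1]\times\Gamma$ index the prior $(1-w)\delta_0+w\gamma$. With $\phi$ the standard normal density, put
$$g=\gamma*\phi,\quad s=g'/g,\quad z(x)=x+s(x),\quad v=z',\quad \alpha=\frac{wg}{(1-w)\phi+wg},\quad\beta=1-\alpha.$$
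Thus $z$ and $v$ are the posterior mean and variance under the slab, and the posterior mean under $\theta$ is $\zeta=\alpha z$. The posterior odds satisfy
\begin{equation}\label{odds}
\log\frac{\alpha(x)}{\beta(x)}=A(x)-y,\qquad A(x)=\int_0^xz(u)\,du,\qquad y=y(\theta)=\log\frac{(1-w)\phi(0)}{wg(0)}.
\end{equation}
For each slab, $w\mapsto y$ is a bijection from $[0,1]$ to $[-\infty,\infty]$. For large $y$, the rule $\zeta$ resembles thresholding at $\sqrt{2y}$.

The loss, the risk and SURE are
$$\ell(\theta)=\sum_{i=1}^p\{\zeta(X_i)-\mu_i\}^2,\qquad R(\theta)=\E\ell(\theta),\qquad\hat R(\theta)=\sum_{i=1}^ph(X_i)-p,$$
where $h(x)=\{x-\zeta(x)\}^2+2\zeta'(x)$. Stein's lemma gives $\E\hat R(\theta)=R(\theta)$. By (\ref{odds}), $\alpha'=\alpha\beta z$ and $\zeta'=\alpha v+\alpha\beta z^2$. Expanding the square, we obtain
\begin{align}
h&=(1-\alpha^2)x^2+2\alpha\beta xs+(1-\beta^2)s^2+2\alpha v\label{h1}\\
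&=x^2-\alpha^2z^2+2\alpha(zs+v).\label{h2}
\end{align}
The risk has an equally simple description up to constants.

\begin{lemma}\label{risk}
For every $\theta$ and $\mu_i$, the risk $r_i=\E\{\zeta(X_i)-\mu_i\}^2$ satisfies
$$r_i\asymp\mu_i^2\,\E\beta(X_i)+\E\{\alpha(X_i)^2(1+\epsilon_i^2)\}\qquad\text{and}\qquad r_i\gtrsim\mu_i^2\wedge1.$$
\end{lemma}

\subsection{Uniform consistency}
Define
$$\Theta_L=\{\theta\in[0,1]\times\Gamma:\ y(\theta)\le L\},\qquad\chi=\sum_{i=1}^p(\epsilon_i^2-1),\qquad N=1+\#\{i:|\mu_i|>\sqrt{\log p}\}.$$
We measure the size of $\Gamma$ by the smallest $K\in[1,\infty]$ such that
\begin{equation}\label{K}
\E\sup_{\gamma\in\Gamma}\Big|\sum_{i=1}^n\rho_i\omega_if_\gamma(x_i)\Big|\le\Big(K\sum_{i=1}^n\omega_i^2\Big)^{1/2}
\end{equation}
for all $n$, all real $\omega_i,x_i$, and each of the choices $f_\gamma=s$, $s^2$, $v$. Here the $\rho_i$ are independent random signs. Our main result is the following.

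\begin{theorem}\label{main}
Let $L\ge\log p$ and $0<\delta\le1$, and set
$$\xi_\delta=\sup_{\theta\in\Theta_L}\big\{|\hat R(\theta)-\chi-R(\theta)|+|\ell(\theta)-R(\theta)|-\delta R(\theta)\big\}_+.$$
Then for every $\mu\in\R^p$,
\begin{equation}\label{local}
\E\xi_\delta\lesssim\frac L\delta+\sqrt{(K\wedge N)N}.
\end{equation}
In particular,
\begin{equation}\label{global}
\sup_{\mu\in\R^p}\E\sup_{\theta\in\Theta_L}p^{-1}|\hat R(\theta)-R(\theta)|\lesssim\frac{L+\sqrt K}{\sqrt p}.
\end{equation}
\end{theorem}

The term $\chi$ is the same for all $\theta$ and plays no role in tuning. By Lemma \ref{risk}, $N\lesssim1+\inf_\theta R(\theta)$. Optimizing $\delta$ therefore shows that, over all rules in $\Theta_L$ with risk at most $r$, both errors in $\xi_\delta$ are at most of order $\sqrt{(L+K)r}+L+K$. The next result bounds $K$.

\begin{proposition}\label{size}
(1) If $\Gamma=\{\gamma_0(\cdot-c):|c|\le c_0\}$ for a slab $\gamma_0$, then $K\lesssim\log(2+c_0)$.\\
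(2) If $(\log\gamma)'$ has total variation at most $V$ for all $\gamma\in\Gamma$, then $K\lesssim1+V$.\\
(3) If every $\gamma\in\Gamma$ is a mixture of at most $d$ slabs as in (2), then $K\lesssim1+dV$.
\end{proposition}

Part (2) covers the families $\{b\gamma_0(b(\cdot-c)):0<b\le1,\ c\in\R\}$ with $\gamma_0$ double exponential, logistic or Student. It also covers the set of all log-concave slabs, with $V=2\Lambda$. Part (1) leads to the exact order in (\ref{zb}).

\begin{corollary}\label{corzb}
Let $\gamma_0$ satisfy (\ref{lip}) and let $\Theta$ be as in (\ref{zb}). For large $p$,
$$\sup_{\mu\in\R^p}\E\sup_{(w,c)\in\Theta}p^{-1}|\hat R(w,c)-R(w,c)|\asymp\frac{\log p}{\sqrt p},$$
with constants depending on $\gamma_0,a_1,a_2,a_3$. The rate is also exact in probability: along suitable sequences of $\mu$ and $(w,c)\in\Theta$, the ratio $(\hat R-R)/(\sqrt p\log p)$ converges in law to $N(0,a_2^2)$.
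\end{corollary}

\subsection{Lower bounds and finite mixture priors}
Both terms in (\ref{global}) are needed.

\begin{theorem}\label{lower}
Let $L\ge2\log p$, and let $p$ exceed a constant depending on $\Lambda$.\\
(1) For every $\Gamma$ and every $1\le n\le p$, there are $\mu\in\R^p$ and $\theta\in\Theta_L$ with
$$R(\theta)\lesssim nL,\qquad\E|\hat R(\theta)-\chi-R(\theta)|\gtrsim L\sqrt n,\qquad\E|\hat R(\theta)-R(\theta)|\gtrsim L\sqrt n.$$
(2) Let $1\le d\le p$, and let $\Gamma$ consist of all mixtures of $d$ densities $\frac12b_je^{-b_j|u-c_j|}$ with $0<b_j\le1$ and $c_j\in\R$. Then
$$\sup_{\mu\in\R^p}\E\sup_{\theta\in\Theta_L}p^{-1}|\hat R(\theta)-R(\theta)|\asymp\frac{L+\sqrt d}{\sqrt p}.$$
\end{theorem}

Take $n=\lceil(\delta_*/\delta)^2\rceil$ in (1), where $\delta_*$ is a small constant. Then $\sup_\mu\E\xi_\delta\gtrsim L/\delta$ for all $p^{-1/2}\le\delta\le\delta_*$, so the first term of (\ref{local}) is sharp at every such scale. By (2), SURE is uniformly consistent for these mixtures if and only if $L=o(\sqrt p)$ and $d=o(p)$. Up to $(\log p)^2$ clusters of signals can be fitted at no cost in the rate.

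\subsection{The SURE-tuned posterior mean}
Theorem \ref{lower} shows that uniform consistency requires a bound on $y$. Tuning does not, because SURE gains almost nothing from a very high threshold.

\begin{lemma}\label{dom}
Let $L=2\log p$. For every $\theta=(w,\gamma)\notin\Theta_L$ and every value of the data, there is $\theta'=(w',\gamma)\in\Theta_L$ such that
$$\hat R(\theta')+\frac12\sum_{i=1}^p\{\zeta(X_i;\theta')-\zeta(X_i;\theta)\}^2\le\hat R(\theta)+C.$$
\end{lemma}

\begin{theorem}\label{oracle}
Suppose that either (a) $\mathcal T$ is a nonempty subset of $\Theta_L$ with $L\ge\log p$, or (b) $\mathcal T=[0,1]\times\Gamma$ and $L=2\log p$. Let $\hat\theta\in\mathcal T$ be a measurable choice with $\hat R(\hat\theta)\le\inf_{\mathcal T}\hat R+1$. Then for every $\mu\in\R^p$,
$$\{\E\ell(\hat\theta)\}^{1/2}\le\inf_{\theta\in\mathcal T}R(\theta)^{1/2}+C\sqrt{L+(K\wedge N)}.$$
\end{theorem}

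For $0\le q\le2$, let $B_q(k)=\{\mu:\sum_i|\mu_i|^q\le k\}$, where $0^0=0$. Assume that $k=k_p$ satisfies
\begin{equation}\label{range}
k/p\to0,\qquad k/(\log p)^{q/2}\to\infty.
\end{equation}
The minimax total squared error risk over $B_q(k)$ is then $(1+o(1))r_q(k)$, where
$$r_q(k)=k\{2\log(p/k)\}^{1-q/2}.$$
This is due to Donoho et al.\ (1992) and Donoho and Johnstone (1994); see (16)--(18) in JS.

\begin{corollary}\label{minimax}
Let $\mathcal T=[0,1]\times\Gamma$, where $\Gamma$ is any nonempty set of slabs, possibly the set of all of them. Alternatively, let $\mathcal T$ be the set $\Theta$ in (\ref{zb}), for a slab $\gamma_0$ and $a_2>1$. Let $\hat\theta$ be as in Theorem \ref{oracle}. For each $q\in[0,2]$ and each sequence $k$ satisfying (\ref{range}),
$$\sup_{\mu\in B_q(k)}\E\ell(\hat\theta)=(1+o(1))\,r_q(k).$$
\end{corollary}

\begin{remark}
The bound (\ref{zb}) is informative on $B_2(k)$ only when $k$ exceeds $\sqrt p(\log p)^{3/2}$, whereas Corollary \ref{minimax} needs $k/\log p\to\infty$. For marginal likelihood with a fixed symmetric slab, Theorem 1 of JS gives the bound $C_1r_q(k)+C_2(\log p)^{3-q/2}$. Exact adaptive minimaxity is known for other procedures, notably false discovery rate thresholding (Abramovich et al., 2006; Jiang and Zhang, 2013) and general maximum likelihood empirical Bayes (Jiang and Zhang, 2009). What is new here is that plain SURE achieves it.
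\end{remark}

\section{Nonparametric mixture priors}\label{sec3}
Tight clusters of signals call for further atoms or narrow components, which (\ref{lip}) does not allow. We therefore let $\mathcal G(L,M)$ consist of all priors
$$G=(1-w)H+w\gamma,\qquad\gamma\in\Gamma,\qquad wg(0)\ge e^{-L},$$
where $H$ is an arbitrary distribution on $[-M,M]$. Define $\zeta$, $h$, $R(G)$ and $\hat R(G)$ from the posterior mean under $G$, as before.

\begin{theorem}\label{np}
Let $L\ge\log p$ and $0\le M\le L$. Then
$$\sup_{\mu\in\R^p}\E\sup_{G\in\mathcal G(L,M)}p^{-1}|\hat R(G)-R(G)|\lesssim\frac{L(1+M/\sqrt L)^{1/2}+\sqrt K}{\sqrt p}.$$
If $\gamma_0\in\Gamma$, $L\le p$, and $p$ exceeds a constant depending on $\gamma_0$ and $\Lambda$, then the left side is $\gtrsim L(1+M/\sqrt L)^{1/2}/\sqrt p$.
\end{theorem}

In particular, keep the weights and slabs of (\ref{zb}), and replace $\delta_0$ by a completely unknown distribution on $[-a_3\log p,a_3\log p]$. These priors lie in a class $\mathcal G(L,M)$ with $L$ and $M$ of order $\log p$. The exact rate over that class is $(\log p)^{5/4}/\sqrt p$, which is still smaller than the two parameter bound (\ref{zb}).

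\section{Appendix}
For an expression $f$ in the variables $(\mu,\epsilon,x)$, let $f_i$ be its value at $(\mu_i,\epsilon_i,X_i)$, and write $\nu(f)=\sum_{i=1}^p(f_i-\E f_i)$. All suprema can be restricted to countable subfamilies, so we do not comment further on measurability. We cite van der Vaart and Wellner (1996) as VW.

\subsection{Properties of the posterior mean}
\begin{lemma}\label{basic}
Let $t\ge1$.\\
(1) $|s|\le\Lambda$, $0\le v\lesssim1$ and $|v'|\lesssim1$.\\
(2) If $y\le t^2/2$, then $\beta(x)\le\exp\{-(|x|-t-2\Lambda)_+^2/2\}$. Hence $\beta(x)|x|\le t+2\Lambda+1$, $|\zeta(x)-x|\lesssim t$ and $0\le h\lesssim t^2$.\\
(3) If $y=t^2/2$ and $|\mu_i|\le\sqrt t$, then $\E\{\alpha(X_i)^2(1+\epsilon_i^2)\}\le\exp(-t^2/2+Ct^{3/2})$.
\end{lemma}
\begin{proof}
Parts (1) and (2) are versions of the bounded shrinkage estimates in JS and ZB. Since $g(x)=\int\phi(u)\gamma(x+u)du$, the function $\log g$ is $\Lambda$-Lipschitz. Let $U$ have the posterior distribution given $x$ under the slab. By (\ref{lip}), the density of $U-x$ satisfies
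\begin{equation}\label{post}
\phi(u)\gamma(x+u)/g(x)\lesssim\phi(u)e^{\Lambda|u|}.
\end{equation}
As $v$ and $v'$ are the second and third cumulants of $U$, (1) follows. Consequently $|A(x)-x^2/2|\le\Lambda|x|$.

If $|x|=t+2\Lambda+r$ with $r\ge0$, then $A(x)\ge|x|(t+r)/2\ge(t^2+r^2)/2$, so $\beta\le e^{y-A}\le e^{-r^2/2}$. The rest of (2) follows from $\zeta-x=\alpha s-\beta x$ and (\ref{h1}).

For (3) and $|x|\le t$, use $\alpha^2\le\alpha\le e^{(x^2-t^2)/2+\Lambda t}$, $\phi(x-\mu_i)\le\phi(x)e^{t^{3/2}}$ and $1+(x-\mu_i)^2\le5t^2$. On $\{|X_i|>t\}$ we have $|\epsilon_i|>t-\sqrt t$, and the normal tail bound applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{risk}]
Drop the index $i$. After reflecting the slab we may assume $\mu\ge0$. The upper bound on $r$ follows from
\begin{equation}\label{err}
\zeta(X)-\mu=\alpha(\epsilon+s)-\beta\mu.
\end{equation}
For the lower bound, $\alpha'=-\beta'=\alpha\beta z$ and $z(x)\ge x-\Lambda$ imply
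\begin{equation}\label{almost}
\beta(x)\lesssim\beta(x')\quad\text{and}\quad\alpha(x')\lesssim\alpha(x)\qquad\text{for }-\Lambda-1\le x'\le x.
\end{equation}
On $\{\epsilon\le-\Lambda\}$ both terms of (\ref{err}) are nonpositive, so $\mu^2\E\beta^2\I\{\epsilon\le-\Lambda\}\le r$. By (\ref{almost}),
$$\E\beta^2\I\{\epsilon>-\Lambda\}\lesssim\E\beta^2\I\{-\Lambda-1\le\epsilon\le-\Lambda\}.$$
Thus $\mu^2\E\beta^2\lesssim r$, and (\ref{err}) gives $\E\alpha^2(\epsilon+s)^2\lesssim r$. Now $1+\epsilon^2\lesssim(\epsilon+s)^2$ when $|\epsilon|\ge\Lambda+1$, while by (\ref{almost}),
$$\E\alpha^2\I\{|\epsilon|<\Lambda+1\}\lesssim\E\alpha^2\I\{\Lambda+1\le\epsilon\le\Lambda+2\}.$$
Therefore $\E\alpha^2(1+\epsilon^2)\lesssim r$. Since $\alpha^2+\beta^2\ge1/2$, we also get $r\gtrsim\mu^2\wedge1$.

As $\beta=\beta^2+\alpha\beta$, it remains to show $\mu^2\E\alpha\beta\lesssim r$. This is clear for $\mu\le1$. For $\mu>1$ we have $r\gtrsim1$, and Stein's lemma gives
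$$\E\alpha\beta z^2\le\E\zeta'=\E\{\epsilon(\zeta-\mu)\}\le\sqrt r\lesssim r.$$
Because $\mu=z-(\epsilon+s)$, it follows that $\mu^2\E\alpha\beta\lesssim r+1\lesssim r$.
\end{proof}

\subsection{Maximal inequalities}
Let $\mathcal M$ be the set of functions $F:\R\to[0,1]$ that are monotone on each of $(-\infty,0)$ and $[0,\infty)$. The next lemma is an analogue, for nested intervals, of the bounds for ordered families in Kneip (1994). Its proof is the usual peeling argument.

\begin{lemma}\label{chain}
Let $W_i$ be a fixed function of $X_i$ with $|W_i|\le1/\lambda$. Then
$$\E\sup_{F\in\mathcal M}\Big\{|\nu(WF)|-\lambda\sum_{i=1}^p\E W_i^2F(X_i)\Big\}\lesssim\frac1\lambda.$$
\end{lemma}
\begin{proof}
Write $F=\int_0^1\I\{F>u\}du$. The intersection of $\{F>u\}$ with either half-line is an initial or a final segment of that half-line, possibly empty. These segments form four families, each totally ordered by inclusion. It suffices to prove the bound for $F=\I_S$, with $S$ ranging over one such family $\mathcal S$.

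Put $V(S)=\sum_i\E W_i^2\I_S(X_i)$. For $j\ge0$ let
$$\mathcal S_j=\{S\in\mathcal S:V(S)\le2^j/\lambda^2\},\qquad Z_j=\sup_{S\in\mathcal S_j}|\nu(W\I_S)|.$$
The union $S_j$ of the members of $\mathcal S_j$ satisfies $V(S_j)\le2^j/\lambda^2$. Given the data, the sums $\sum_i\rho_iW_i\I_S(X_i)$ are partial sums in one fixed order. Symmetrization and the inequalities of Doob and Khintchine give
$$\E Z_j^4\lesssim\E\Big\{\sum_iW_i^2\I_{S_j}(X_i)\Big\}^2\le V(S_j)^2+\lambda^{-2}V(S_j)\lesssim4^j\lambda^{-4}.$$
Using $(x-a)_+\le x^4/a^3$, the expected supremum is at most
$$\E Z_0+\sum_{j\ge1}\E(Z_j-2^{j-1}/\lambda)_+\lesssim\lambda^{-1}\sum_{j\ge0}2^{-j}.$$
This proves the lemma.
\end{proof}

We also use Dudley's bound (VW, Corollary 2.2.8). If $|f|\le B$ for all $f\in\mathcal F$, and $Q$ is the probability measure proportional to $\sum_i\omega_i^2\delta_{x_i}$, then
$$\E\sup_{f\in\mathcal F}\Big|\sum_i\rho_i\omega_if(x_i)\Big|\lesssim\|\omega\|_2\int_0^B\sqrt{1+\log\mathcal N(u,\mathcal F,L_2(Q))}\,du,$$
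where $\mathcal N$ is the covering number. Monotone functions with values in $[0,1]$ satisfy $\log\mathcal N\lesssim1/u$ for every $Q$ (VW, Theorem 2.7.5). By the Jordan decomposition, with TV denoting total variation,
\begin{equation}\label{bv}
\E\sup_{|f|\le B,\ \mathrm{TV}(f)\le V}\Big|\sum_i\rho_i\omega_if(x_i)\Big|\lesssim\|\omega\|_2\sqrt{B(B+V)}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{size}]
(1) Translating the slab translates $s$, $s^2$ and $v$. These functions are bounded and Lipschitz by Lemma \ref{basic}. Hence $\mathcal N\lesssim1+c_0/u$, and Dudley's bound applies.

(2) Let $\psi=(\log\gamma)'$, and let $\E_x$ be the posterior expectation under the slab. Then $s(x)=\E_x\psi(U)$. Differentiating in $x$,
$$s'=\E_x[\psi(U)(U-z)],\qquad s''=\E_x[\psi(U)\{(U-z)^2-v\}].$$
Neither expression changes when $\psi(U)$ is replaced by $\psi(U)-\psi(x)$. By (\ref{post}),
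$$|s'(x)|+|s''(x)|\lesssim\int|\psi(x+u)-\psi(x)|(1+u^2)\phi(u)e^{\Lambda|u|}du.$$
Since $\int|\psi(x+u)-\psi(x)|dx\le V|u|$, each of $s$, $s^2$ and $v$ has total variation $\lesssim V$. Now use (\ref{bv}).

(3) Let $\psi_j$ be the log-derivative of the $j$th component, and let $\pi_j(u)$ be the share of that component in $\gamma(u)$. Then $\psi=\sum_j\pi_j\psi_j$ and $\pi_j'=\pi_j(\psi_j-\psi)$. As measures,
$$\mathrm d\psi=\sum_j\pi_j\,\mathrm d\psi_j+\sum_j\pi_j(\psi_j-\psi)^2\,\mathrm du.$$
The second sum is nonnegative, so the negative variation of $\psi$ is at most $dV$. As $|\psi|\le\Lambda$, its total variation is at most $2dV+2\Lambda$, and (2) applies.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
Let $\tau=\lceil4(\sqrt{2L}+2\Lambda)\rceil$, so that $\tau^2\asymp L$ and $\tau^2\ge32\log p$. By Lemma \ref{basic}(2) and the normal tail bound, uniformly on $\Theta_L$,
\begin{equation}\label{tail}
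(1+x^2)\beta(x)\lesssim1/p\quad\text{for }|x|>\tau,\qquad\E(1+\epsilon_i^2)\I\{|\epsilon_i|>\tau/2\}\lesssim1/p.
\end{equation}

\noindent\emph{Step 1: Decomposition.} We have $\hat R-\chi-R=\nu(h-\epsilon^2)$ and $\ell-R=\nu((\zeta-\mu)^2)$. By (\ref{h1}), (\ref{err}) and $x=\mu+\epsilon$,
\begin{align*}
h-\epsilon^2&=(2\beta-\beta^2)(\mu^2+2\mu\epsilon)-\alpha^2\epsilon^2+b_1(x),\\
(\zeta-\mu)^2&=\beta^2\mu^2-2(\beta-\beta^2)\mu\epsilon+\alpha^2\epsilon^2+b_2(x)+\epsilon b_3(x),
\end{align*}
where
$$b_1=2\alpha\beta xs+(1-\beta^2)s^2+2\alpha v,\qquad b_2=\alpha^2s^2-2\alpha\beta xs,\qquad b_3=2\alpha s.$$
The number of terms is fixed and $\delta$ may be divided by a constant. So it suffices to bound $\E\sup_\theta\{|\nu(f)|-\delta R(\theta)\}_+$ by the right side of (\ref{local}) for each term $f$.

\medskip\noindent\emph{Step 2: The threshold terms.} Consider $f=W\beta^j$, with $j\in\{1,2\}$ and $W\in\{\mu^2,\mu\epsilon\}$. Put $\bar W=W\I\{|x|\le\tau,|\epsilon|\le\tau\}$. Since $|W|\lesssim x^2+\epsilon^2$, (\ref{tail}) gives
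$$\sup_\theta|W-\bar W|\beta^j\lesssim(1+\epsilon^2)/p+\epsilon^2\I\{|\epsilon|>\tau\}.$$
The right side has expectation $\lesssim1/p$, so replacing $W$ by $\bar W$ costs $O(1)$. Note that $|\bar W|\le4\tau^2$ and $\bar W^2\le4\tau^2\mu^2$.

Let $\kappa(x)=\Lambda\min(|x|,\Lambda)$. Because $\alpha'=\alpha\beta z$ and $|z-x|\le\Lambda$, on each half-line $\beta e^{-\kappa}$ is nonincreasing in $|x|$ and $\alpha e^{\kappa}$ is nondecreasing in $|x|$. Hence $F=\beta^je^{-j\kappa}\in\mathcal M$. The weights $\tilde W=\bar We^{j\kappa}$ do not depend on $\theta$, and they satisfy $|\tilde W|\lesssim L$ and $\tilde WF=\bar W\beta^j$. By Lemma \ref{risk},
$$\sum_i\E\tilde W_i^2F(X_i)\lesssim L\sum_i\mu_i^2\,\E\beta(X_i)\lesssim LR(\theta).$$
Lemma \ref{chain} with $\lambda=\delta/(CL)$ now gives the bound $CL/\delta$.

For $f=\alpha^2\epsilon^2$, restricting to $|\epsilon|\le\tau$ again costs $O(1)$. Take
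$$F=\alpha^2e^{2\kappa-2\Lambda^2}\in\mathcal M,\qquad\tilde W=\epsilon^2\I\{|\epsilon|\le\tau\}e^{2\Lambda^2-2\kappa}.$$
Then $|\tilde W|\lesssim L$ and $\sum_i\E\tilde W_i^2F(X_i)\lesssim L\sum_i\E\epsilon_i^2\alpha(X_i)^2\lesssim LR(\theta)$. The same bound follows.

\medskip\noindent\emph{Step 3: The remaining terms on $[-\tau,\tau]$.} These terms have the form $\omega b(x)$. For $b=b_1,b_2$ let $\omega=1$ and $B(x)=\alpha(1+\beta|x|)$. For $b=b_3$ let $\omega=\epsilon$ and $B=\alpha$. On $[-\tau,\tau]$ we have $|\alpha'|=|\beta'|\le2\tau\alpha\beta$. Together with Lemma \ref{basic}(1), this gives
$$|b|\lesssim B,\qquad|b'|\lesssim\tau B,\qquad|(\log B)'|\lesssim\tau\quad\text{a.e.}$$
In each case $\omega^2B^2\lesssim\alpha^2(1+\epsilon^2)+\beta\mu^2$, so $\sum_i\E\omega_i^2B(X_i)^2\lesssim R(\theta)$ by Lemma \ref{risk}.

Partition $[-\tau,\tau]$ into $2\tau^2$ intervals $J$ of length $1/\tau$. Let $B_J=\inf_JB$, so that $\sup_JB\lesssim B_J$, and define
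$$n_J=\sum_i\E\omega_i^2\I_J(X_i),\qquad D_J=|\nu(\omega\I_J)|+\tau\int_J|\nu(\omega\I_{J\cap(u,\infty)})|\,du.$$
Neither $n_J$ nor $D_J$ depends on $\theta$, and $\E D_J^2\le4n_J$. If $a$ is the left endpoint of $J$, then
$$b\I_J=b(a)\I_J+\int_Jb'(u)\I_{J\cap(u,\infty)}\,du.$$
Therefore $|\nu(\omega b\I_J)|\lesssim B_JD_J$. Since $\sum_JB_J^2n_J\lesssim R(\theta)$, the Cauchy--Schwarz inequality gives
$$|\nu(\omega b\I_{[-\tau,\tau]})|\le C\Big\{R(\theta)\sum_J\frac{D_J^2}{n_J}\Big\}^{1/2}\le\delta R(\theta)+\frac{C^2}{\delta}\sum_J\frac{D_J^2}{n_J}.$$
The last term is free of $\theta$ and has expectation $\lesssim L/\delta$.

\medskip\noindent\emph{Step 4: The remaining terms outside $[-\tau,\tau]$.} By (\ref{tail}), the functions $b_1,b_2,b_3$ differ there by $O(1/p)$ from $s^2+2v$, $s^2$ and $2s$. These differences cost $O(1)$. Let $\omega$ be $\I\{|x|>\tau\}$ or $\epsilon\I\{|x|>\tau\}$. As $\tau/2\ge\sqrt{\log p}$, (\ref{tail}) shows that $\sum_i\E(|\omega_i|+\omega_i^2)\lesssim N$. For $f_\gamma\in\{s,s^2,v\}$, symmetrization and (\ref{K}) give
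$$\E\sup_\gamma|\nu(\omega f_\gamma)|\le2\,\E\Big(K\sum_i\omega_i^2\Big)^{1/2}\lesssim\sqrt{KN}$$
when $K<\infty$. Since $f_\gamma$ is bounded, the left side is always $\lesssim\sum_i\E|\omega_i|\lesssim N$. This completes the proof of (\ref{local}).

\medskip\noindent\emph{Step 5: The global bound.} By Lemma \ref{basic}(2), $R(\theta)\lesssim pL$ on $\Theta_L$. Take $\delta=p^{-1/2}$ in (\ref{local}), and use $N\le p+1$ and $\E|\chi|\le\sqrt{2p}$. This gives (\ref{global}).\qed

\subsection{Proofs of Theorem \ref{lower} and Corollary \ref{corzb}}
Let $S_n$ be a sum of $n$ independent copies of a fixed bounded, centered, nondegenerate variable. By H\"older's inequality,
\begin{equation}\label{l1}
\E|S_n|\ge(\E S_n^2)^{3/2}(\E S_n^4)^{-1/2}\gtrsim\sqrt n,
\end{equation}
with a constant depending on the law of that variable.

\begin{proof}[Proof of Theorem \ref{lower}]
(1) Fix a slab and a large finite $y$. Choose $t>0$ with $A(t)=y$, so that $t=\sqrt{2y}+O(1)$. For fixed $u\ne0$ we have $A(t+u)-y=ut+O(1)$, and hence $\alpha(t+u)\to\I\{u>0\}$ as $y\to\infty$. By (\ref{h1}), Lemma \ref{basic}(2) and dominated convergence,
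\begin{equation}\label{limit}
\E\big[t^{-2}h(t+\epsilon_1)-\I\{\epsilon_1<0\}\big]^2\to0\qquad\text{as }y\to\infty,
\end{equation}
uniformly over slabs. The same holds with $h(t+\epsilon_1)-\epsilon_1^2$ in place of $h(t+\epsilon_1)$.

Set $\mu_i=t$ for $i\le n$ and $\mu_i=0$ otherwise. Adding an independent centered variable cannot decrease an expected absolute value. By (\ref{l1}) and (\ref{limit}), for all sufficiently large $y$ and all $n\le p$,
\begin{equation}\label{low}
\min\big\{\E|\hat R-R|,\ \E|\hat R-\chi-R|\big\}\gtrsim y\sqrt n.
\end{equation}
Now take $y=L$. By Lemma \ref{basic}(2), each of the first $n$ coordinates has risk $\lesssim L$. By Lemmas \ref{risk} and \ref{basic}(3), each other coordinate has risk $\lesssim\exp(-L+CL^{3/4})\le1/p$. Thus $R\lesssim nL$.

(2) The upper bound follows from (\ref{global}) and Proposition \ref{size}(3). In view of (1), it remains to obtain the lower bound $\sqrt{d/p}$. Divide the coordinates into $d$ groups of size at least $p/(2d)$, and let $\mu_i=jD$ in group $j$. With $\gamma_0(u)=e^{-|u|}/2$, consider $w=1$ and the slabs
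$$\gamma_\sigma=\frac1d\sum_{j=1}^d\gamma_0(\cdot-jD-\sigma_j),\qquad\sigma\in\{0,1\}^d.$$
These priors belong to $\Theta_L$, and for them $h=s^2+2v$. Let $h_0$ be this function for $\gamma_0$. As $D\to\infty$, we have $d\cdot\gamma_\sigma(jD+u)\to\gamma_0(u-\sigma_j)$ boundedly, and so $h(jD+u)\to h_0(u-\sigma_j)$ boundedly. Writing $\nu_j$ for the centered sum over group $j$, we get
$$\lim_{D\to\infty}\E\max_\sigma(\hat R-R)=\sum_{j=1}^d\E\max_{\sigma_j}\nu_j\big(h_0(\epsilon-\sigma_j)\big)=\frac12\sum_{j=1}^d\E\big|\nu_j\big(h_0(\epsilon)-h_0(\epsilon-1)\big)\big|.$$
At $x=0$ the posterior density is proportional to $\phi(u)e^{-|u|}$, so $h_0(0)=2v(0)\le2$. As $x\to\infty$, $s\to-1$ and $v\to1$, so $h_0(x)\to3$. Hence the continuous function $h_0(x)-h_0(x-1)$ tends to zero but is not identically zero. By (\ref{l1}), the last display is $\gtrsim d\sqrt{p/d}=\sqrt{dp}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corzb}]
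Let $g_0=\gamma_0*\phi$. On $\Theta$,
$$y\le\log(1/w)+\Lambda|c|+\log\{\phi(0)/g_0(0)\}=O(\log p).$$
The upper bound follows from (\ref{global}) and Proposition \ref{size}(1). For the other claims take $c=0$ and $w=1/(a_1p^{a_2})$, so that $y=a_2\log p+O(1)$. Let every $\mu_i$ equal the value $t$ chosen above. The lower bound is (\ref{low}) with $n=p$. By (\ref{limit}), $(\hat R-R)/(t^2\sqrt p)$ converges in law to $N(0,1/4)$, and $t^2\sim2a_2\log p$.
\end{proof}

\subsection{Proofs for the tuned estimator}
\begin{proof}[Proof of Lemma \ref{dom}]
Keep the slab fixed and index $\alpha,\zeta,h$ by $y$. We are given $y\in(L,\infty]$. Let $Y=L-T$, where $T$ is exponential with mean $2$. In this proof $x$ is fixed and expectations are over $Y$.

Put $\pi=P(\alpha_Y\ge1/2)=\min\{1,e^{(A(x)-L)/2}\}$. Integrating the bound $\alpha_Y\le\min\{1,e^{A(x)-L+T}\}$ gives $\E\alpha_Y\le2\pi$. Note that $\alpha_Y\ge\alpha_y$, and let $\Delta=\E(\alpha_Y^2-\alpha_y^2)$. We claim that
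$$\E(\alpha_Y-\alpha_y)\le11\Delta.$$
If $\alpha_y\ge1/4$, this holds because $\alpha_Y+\alpha_y\ge1/2$. Otherwise $\Delta\ge3\pi/16$, while the left side is at most $2\pi$.

We also have $\E(\zeta_Y-\zeta_y)^2\le\Delta z^2$. By (\ref{h2}),
$$h_y-\E h_Y-\tfrac12\E(\zeta_Y-\zeta_y)^2\ge\Delta\big\{\tfrac12z^2-22(\Lambda|z|+v)\big\}.$$
The expression in braces is at least $-C$, and it is nonnegative unless $|x|\le C$. For $|x|\le C$ we have $\Delta\le2\pi\lesssim e^{-L/2}=1/p$. Hence the right side is at least $-C/p$ for every $x$. Sum over $x=X_1,\dots,X_p$. The asserted inequality then holds on average over $Y$, and therefore for some value $Y\le L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{oracle}]
If $\hat\theta\in\Theta_L$, let $\theta'=\hat\theta$. Otherwise we are in case (b), and we take $\theta'$ from Lemma \ref{dom}. Then $\theta'\in\mathcal T$, so $\hat R(\hat\theta)\le\hat R(\theta')+1$, and the sum of squares in that lemma is $O(1)$. In both cases,
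$$\theta'\in\Theta_L,\qquad\hat R(\theta')\le\inf_{\mathcal T}\hat R+C,\qquad\ell(\hat\theta)^{1/2}\le\ell(\theta')^{1/2}+C.$$
For $\delta\le1/2$, the definition of $\xi_\delta$ yields
$$\ell(\theta')\le\hat R(\theta')-\chi+\xi_\delta+\delta R(\theta'),\qquad R(\theta')\le2\{\hat R(\theta')-\chi+\xi_\delta\}.$$
Thus for each fixed $\theta_0\in\mathcal T$,
$$\ell(\theta')\le(1+2\delta)\{\hat R(\theta_0)-\chi+\xi_\delta+C\}.$$
Let $R^*=\inf_{\mathcal T}R$. Taking expectations, using Minkowski's inequality and optimizing $\theta_0$, we obtain
$$\{\E\ell(\hat\theta)\}^{1/2}\le\{(1+2\delta)R^*+2\E\xi_\delta+C\}^{1/2}+C.$$
Put $D=L+(K\wedge N)$ and $\delta=\frac12\{L/(L+R^*)\}^{1/2}$. By Lemma \ref{risk}, $N\lesssim1+R^*$. By (\ref{local}), the quantity under the last square root is at most $R^*+C\sqrt{DR^*}+CD$. The theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{minimax}]
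Only the upper bound needs proof. Write $r=r_q(k)$. On $B_q(k)$ we have $N\le1+k(\log p)^{-q/2}=o(r)$. Also $\log p=o(r)$. Indeed, $r\ge k(\log p)^{1-q/2}$ when $k\le\sqrt p$, and $r\ge\sqrt p$ otherwise, for large $p$. By Theorem \ref{oracle}, it suffices to show that $\inf_{\mathcal T}R\le(1+o(1))r$ uniformly on $B_q(k)$.

Fix a small $\eta>0$. Choose $\theta\in\mathcal T$ with $y=t^2/2=(1+\eta)\log(p/k)$. When $\mathcal T=\Theta$, take $c=0$ and $\eta<a_2-1$. Then $w\ge p^{-1-\eta}/2$, so this choice is admissible for large $p$. By (\ref{err}),
$$R(\theta)^{1/2}\le\Big\{\sum_i\mu_i^2\,\E\beta(X_i)^2\Big\}^{1/2}+C\Big\{\sum_i\E\alpha(X_i)^2(1+\epsilon_i^2)\Big\}^{1/2}.$$
Lemma \ref{basic}(2) gives $\beta(X_i)|\mu_i|\le t+2\Lambda+1+|\epsilon_i|$. The first sum is therefore at most
$$\sum_i\min\{\mu_i^2,(t+2\Lambda+2)^2\}\le k(t+2\Lambda+2)^{2-q}\le(1+\eta+o(1))r.$$
At most $kt^{-q/2}$ of the $|\mu_i|$ exceed $\sqrt t$. By Lemma \ref{basic}(3), the second sum is at most
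$$2kt^{-q/2}+pe^{-t^2/2+Ct^{3/2}}=2kt^{-q/2}+k(k/p)^{\eta-o(1)}=o(r).$$
Letting $\eta\downarrow0$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{np}}
Let $m=G*\phi$. Now let $U$ have the posterior distribution under $G$, with expectation $\E_x$. Then $\zeta'$ and $\zeta''$ are the second and third cumulants of $U$, and
\begin{equation}\label{h3}
h(x)=2\E_x(U-x)^2-\{\E_x(U-x)\}^2,\qquad m(x)\ge wg(x)\ge e^{-L-\Lambda|x|}.
\end{equation}
Let $I=[-M-C_1\sqrt L,\,M+C_1\sqrt L]$, where $C_1$ is large and depends only on $\Lambda$.

\medskip\noindent\emph{Step 1: Outside $I$.} Put $r=|x|-M>C_1\sqrt L$. Since $M\le L$, we have $|x|\lesssim r^2$, and the posterior weight of $H$ is at most $\phi(r)e^{L+\Lambda|x|}\le e^{-r^2/4}$. On the support of $H$, $|U-x|\le2|x|$. By (\ref{h3}),
$$|h-(s^2+2v)|\lesssim r^4e^{-r^2/4}\lesssim1/p.$$
Symmetrization and (\ref{K}) give $\E\sup_G|\nu(h\I_{I^c})|\lesssim\sqrt{Kp}$.

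\medskip\noindent\emph{Step 2: Inside $I$.} As in Jiang and Zhang (2009), we bound posterior moments through a lower bound on the marginal density. For $x\in I$ and $r>0$,
$$P_x(|U-x|>r)\le\phi(r)/m(x)\le e^{CL-r^2/2}.$$
Hence $\E_x[|U-x|^3\I\{|U-x|>C_2\sqrt L\}]\le1$ for a suitable $C_2\geq1$. It follows that $|\zeta-x|\lesssim\sqrt L$ and $0\le h\lesssim L$. Splitting at the same point gives
$$|\zeta''|\le\E_x|U-\zeta|^3\lesssim\sqrt L\,\zeta'+1.$$
Therefore $|h'|=|2(x-\zeta)(1-\zeta')+2\zeta''|\lesssim\sqrt L(1+\zeta')$. Since $\int_I(1+\zeta')\lesssim M+\sqrt L$, the function $h\I_I$ has total variation $\lesssim L+M\sqrt L$. By symmetrization and (\ref{bv}),
$$\E\sup_G|\nu(h\I_I)|\lesssim\{pL(L+M\sqrt L)\}^{1/2}.$$
This proves the upper bound. Steps 1 and 2 also show that $0\le h\lesssim L$ on $\R$.

\medskip\noindent\emph{Step 3: The lower bound.} Use the slab $\gamma_0$ with $w=e^{-L}/g_0(0)$, and put $t=\sqrt L/2$. If $M<6t$, take $H=\delta_0$. Then $y=L+O(1)$, and (\ref{low}) with $n=p$ gives the claim.

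Otherwise let $J=\lfloor M/(6t)\rfloor$, so that $J\asymp1+M/\sqrt L$ and $J\le t\le\sqrt p$. Divide the coordinates into $J$ groups of size at least $p/(2J)$, with $\mu_i=c_j:=5jt$ in group $j$. For $\sigma\in\{-1,1\}^J$, let
$$H_\sigma\propto\sum_{j=1}^J\big(e^{-t^2/2}\delta_{c_j}+\delta_{c_j+\sigma_jt}\big).$$
The resulting prior $G_\sigma$ belongs to $\mathcal G(L,M)$. Write $h_\sigma$ for its function $h$.

Fix $u\ne0$, let $x=c_j+u$, and let $t\to\infty$. The posterior odds of $c_j+\sigma_jt$ against $c_j$ equal $e^{\sigma_jtu}$. Once $t\ge|u|$, every other atom is at distance at least $3t$ from $x$. Those atoms and the slab thus contribute $O(e^{-4t^2})$ to $\int\{1+(a-x)^2\}\phi(x-a)G_\sigma(da)$, whereas
$$m(x)\ge(1-w)e^{-t^2/2}\phi(u)/(2J).$$
So $(U-x)/t$ converges in posterior mean square to $\sigma_j\I\{\sigma_ju>0\}$, uniformly in $J$, $j$ and $\sigma$. By (\ref{h3}), the bound $h\lesssim t^2$ and dominated convergence,
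$$\max_{j,\sigma}\E\big[t^{-2}h_\sigma(c_j+\epsilon_1)-\I\{\sigma_j\epsilon_1>0\}\big]^2\to0.$$
Consequently,
$$t^{-2}\{\hat R(G_\sigma)-R(G_\sigma)\}=\sum_{j=1}^J\sigma_j\nu_j(\I\{\epsilon>0\})+Z_\sigma\quad\text{a.s.},$$
where $Z_\sigma$ is a sum of independent, centered, uniformly bounded variables with total variance $o(p)$, uniformly in $\sigma$. There are $2^J$ sign vectors. Bernstein's inequality and Lemma 2.2.10 of VW give
$$\E\max_\sigma|Z_\sigma|\le o(\sqrt{Jp})+O(J)=o(\sqrt{Jp}).$$
The maximum over $\sigma$ of the first sum equals $\sum_j|\nu_j(\I\{\epsilon>0\})|$, whose expectation is $\gtrsim\sqrt{Jp}$ by (\ref{l1}). Hence $\E\sup_G|\hat R(G)-R(G)|\gtrsim L\sqrt{Jp}$ for large $p$, as claimed.\qed

\section*{References}
\begingroup\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abadie, A. and Kasy, M. (2019). Choosing among regularized estimators in empirical economics: The risk of machine learning. \emph{Rev. Econ. Stat.}, 101:743--762.
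\item Abramovich, F., Benjamini, Y., Donoho, D. L., and Johnstone, I. M. (2006). Adapting to unknown sparsity by controlling the false discovery rate. \emph{Ann. Statist.}, 34:584--653.
\item Barnhard, H. (2026). Assumption-lean shrinkage and model averaging for spatial parameters. arXiv:2606.12324.
\item Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.}, 49:1864--1903.
\item Donoho, D. L. and Johnstone, I. M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. \emph{Probab. Theory Related Fields}, 99:277--303.
\item Donoho, D. L. and Johnstone, I. M. (1995). Adapting to unknown smoothness via wavelet shrinkage. \emph{J. Amer. Statist. Assoc.}, 90:1200--1224.
\item Donoho, D. L., Johnstone, I. M., Hoch, J. C., and Stern, A. S. (1992). Maximum entropy and the nearly black object. \emph{J. Roy. Statist. Soc. Ser. B}, 54:41--81.
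\item Ghosh, S., Ignatiadis, N., Koehler, F., and Lee, A. (2025). Stein's unbiased risk estimate and Hyv\"arinen's score matching. arXiv:2502.20123, version of October 2026.
\item Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.}, 37:1647--1684.
\item Jiang, W. and Zhang, C.-H. (2013). Adaptive threshold estimation by FDR. arXiv:1312.7840.
\item Johnstone, I. M. and Silverman, B. W. (2004). Needles and straw in haystacks: Empirical Bayes estimates of possibly sparse sequences. \emph{Ann. Statist.}, 32:1594--1649.
\item Kneip, A. (1994). Ordered linear smoothers. \emph{Ann. Statist.}, 22:835--866.
\item Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. In \emph{Proceedings of the 28th Conference on Learning Theory}.
\item Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 9:1135--1151.
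\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer, New York.
\item Xie, X., Kou, S. C., and Brown, L. D. (2012). SURE estimates for a heteroscedastic hierarchical model. \emph{J. Amer. Statist. Assoc.}, 107:1465--1479.
\item Zhang, X. and Bhattacharya, A. (2017). Empirical Bayes, SURE and sparse normal mean models. arXiv:1702.05195.
\end{list}
\endgroup
\end{document}
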